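# SHARP CONDITIONS FOR CONSISTENCY AND ASYMPTOTIC NORMALITY OF MAXIMUM COLLECTIVE CONDITIONAL LIKELIHOOD ESTIMATORS FOR NAIVE BAYES CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive Bayes classifier can be trained by maximizing its collective conditional likelihood. Wijayatunga and Mase proved strong consistency and asymptotic normality of this estimator for a fixed network, under an identifiability assumption and a non-singularity assumption.

We remove both assumptions and determine how much data the two properties require. Let $N$ be the sample size, $n$ the number of attributes, and $\rho$ the smallest Bayes error obtainable by merging the classes into two groups. The number of classes is fixed and the probability tables of the attributes are bounded away from zero. The class probabilities are arbitrary, and $\rho$ may be exponentially small in $n$. For every such network we prove matching upper and lower bounds, of order $n/\sqrt{N\rho}$, on the largest error of the fitted log-probabilities.

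In particular, when $N\rho\ge1$, the fitted classifier is uniformly consistent if and only if $N\rho/n^2\to\infty$. The same condition gives asymptotic normality with a Berry–Esseen bound. For two classes, an expansion of the bias, valid as soon as $N\rho/n\to\infty$, shows that the condition is also sharp for asymptotic normality.

## 1. Introduction

A naive Bayes classifier is a Bayesian network in which the attributes are independent given the class. Its parameters can be learned from the joint likelihood, which gives sample ratios. They can also be learned from the collective conditional likelihood (CCL), which involves only the probabilities used in classification. See Ng and Jordan (2001) and Greiner et al. (2005) for comparisons of the two methods.

Wijayatunga and Mase [21] proved that the maximum CCL estimator (MCCLE) of a fixed network is strongly consistent and asymptotically normal. They assumed that the conditional distribution identifies the parameter and that its information matrix is non-singular. They also asked whether the fitted classification probabilities are asymptotically normal. As Lemma 1 shows, their two assumptions fail at every interior parameter. For a fixed network this is easily repaired: the conditional model is a multinomial logistic regression (Roos et al. (2005)), and the theory of Fahrmeir and Kaufmann (1985) applies to it. But this does not say how large the sample must be, a question which is also raised in [21].

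Much is known about likelihood estimators of growing dimension $d$. Portnoy (1988), He and Shao (2000), Spokoiny (2024) and Lin et al. (2024) obtain normal approximations or expansions when, roughly, $d^2/N$ is small. Lin et al. also identify the bias responsible for this barrier, when $N$ exceeds $d^{3/2}$ up to logarithms. These results involve constants which measure the conditioning or smoothness of the problem. Such constants deteriorate in a naive Bayes network, because informative attributes make the overlap of the classes exponentially small.

The dependence on the signal strength is determined by Chardon et al. (2024), for existence and excess risk, and by Chen and Mazumdar (2026), for parameter estimation. They treat binary logistic regression with Gaussian covariates and, in the former paper, with covariates satisfying a margin condition. This condition requires substantial mass near the decision boundary and excludes exponentially small overlap. In fixed dimension, the loss of information caused by separated classes was studied by Efron (1975), and that caused by a rare class by Wang (2020).

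We show that for naive Bayes networks a single number, a Bayes error $\rho$, accounts for both separation and imbalance. Theorem 1 gives matching upper and lower bounds for each individual network, and hence a necessary and sufficient condition for consistency. Theorem 2 gives asymptotic normality under the same condition, and Theorem 3 shows that for two classes it cannot be weakened. The main ingredient is Lemma 2, which describes the attributes near a decision boundary, however unlikely that boundary is.

Let $Y=X_0\in\{1,\dots,K\}$ be the class and $X=(X_1,\dots,X_n)$ the attributes, with $X_i\in\{1,\dots,a_i\}$, $K\ge2$, $n\ge1$ and $a_i\ge2$. The model is
$$p_\theta(k,x)=\theta_k\prod_{i=1}^n\theta_{x_i|k}.$$
The parameter space is $\Theta$, and the true parameter $\theta^*$ lies in its interior $\Theta^o$. Fix $\delta>0$ such that
$$\theta^*_{x_i|k}\ge\delta\quad\text{for all } i,\ x_i,\ k. \tag{1}$$
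In particular $a_i\le1/\delta$. Nothing is assumed about the class probabilities. The letters $c,C$ denote positive constants which **depend only on $K$ and $\delta$** and may change from line to line. In limit statements $K$ and $\delta$ are fixed, while $n$ and $\theta^*$ may vary with $N$.

For an iid sample $(Y^{(j)},X^{(j)})$, $j=1,\dots,N$, write $\mathbb Sf=\sum_jf(Y^{(j)},X^{(j)})$. An MCCLE $\hat\theta_N$ maximizes
$$\log CCL_N(\theta)=\mathbb S\log p_\theta(Y\mid X).$$
Put $P_k(x)=p_{\theta^*}(k,x)$, $p_k(x)=p_{\theta^*}(k\mid x)$ and $P_A=\sum_{k\in A}P_k$. Define
$$\rho=\min_{\emptyset\ne A\subsetneq\{1,\dots,K\}}\ \sum_x\min\{P_A(x),P_{A^c}(x)\},\qquad M=N\rho,\qquad \varepsilon=\frac n{\sqrt M}.$$
For two classes, $\rho$ is the Bayes error and $M$ is the expected number of sample cases that the Bayes rule misclassifies. We measure the error of the fitted classifier by
$$\Delta_N=\max_{k,x}\left|\log\frac{p_{\hat\theta_N}(k\mid x)}{p_{\theta^*}(k\mid x)}\right|.$$

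## 2. Strong consistency of MCCLE

In this section we bound $\Delta_N$ from above and from below. We first determine what the CCL can estimate.

Let $\mathcal A$ be the space of additive functions $f(x)=\alpha+\sum_if_i(x_i)$. Its dimension $d=1+\sum_i(a_i-1)$ satisfies $n<d\le n/\delta$. Put
$$\mathcal H=\{h\in\mathcal A^K:h_K=0\},\qquad \lambda_k(\theta)(x)=\log\frac{p_\theta(k,x)}{p_\theta(K,x)}.$$
The vector $\lambda(\theta)\in\mathcal H$ and the conditional distribution $p_\theta(\cdot\mid\cdot)$ determine each other. The following is a form of the known equivalence with logistic regression.

**Lemma 1.** *The map $\lambda:\Theta^o\to\mathcal H$ is onto, and each fibre has dimension $d-1\ge1$. The conditional information matrix for $\theta$ is singular everywhere in $\Theta^o$.*

*Proof.* Given $h\in\mathcal H$ and a positive product distribution $\nu$, the distribution proportional to $\nu(x)e^{h_k(x)}$ is a naive Bayes network. It has $\lambda=h$, and its attributes have distribution $\nu$ in class $K$. Every point of the fibre arises from exactly one $\nu$. The conditional score factors through the derivative of $\lambda$, whose rank is at most $(K-1)d<Kd-1=\dim\Theta$. □

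We therefore work with $\lambda$. For $h\in\mathcal H$ put $h_{kl}=h_k-h_l$ and
$$p^h_k=\frac{p_ke^{h_k}}{\sum_lp_le^{h_l}},\qquad L(h)=\mathbb S\log p^h_Y(X),\qquad \operatorname{osc}(h)=\max_{k,l,x}|h_{kl}(x)|.$$
The function $L$ is concave. We say that $\hat h$ *exists* if $L$ has a unique maximizer $\hat h$. The MCCLEs in $\Theta^o$ are then the solutions of $\lambda(\hat\theta_N)=\lambda(\theta^*)+\hat h$, and
$$\Delta_N\le\operatorname{osc}(\hat h)\le2\Delta_N. \tag{2}$$
Otherwise we set $\Delta_N=\infty$.

**Remark 1.** If $\hat h$ exists, then $L$ has compact upper level sets. An MCCLE on the boundary of $\Theta$ is a limit of interior points along which the CCL tends to its maximum. It therefore gives the same classification probabilities, wherever they are defined.

Next we describe the boundary between two classes $k\ne l$. Let $\sigma(t)=1/(1+e^{-t})$ and $\Lambda=\log(P_k/P_l)\in\mathcal A$. Define a number $W$ and a probability distribution $Q$ by
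$$W\,Q(x)=\frac{P_k(x)P_l(x)}{P_k(x)+P_l(x)}.$$
For $s\in[0,1]$ let $\mu_s$ be the distribution proportional to $P_k^sP_l^{1-s}$. It is a product distribution, and by (1) and Hölder's inequality all its marginal probabilities are at least $\delta$. By the intermediate value theorem we can choose $s$ with $s=1-\sigma(E_{\mu_s}\Lambda)$. For this $s$ put
$$\mu=\mu_s,\qquad U=\Lambda-E_\mu\Lambda.$$
We add subscripts $kl$ when several pairs occur, and write $\|\cdot\|_\mu$ and $\|\cdot\|_Q$ for the $L^2$ norms.

If $V\in\mathcal A$ and $E_\mu V=0$, then under $\mu$ the function $V$ is a sum of independent centred terms with $|V_i|\le\delta^{-1/2}\|V_i\|_\mu$. The Cauchy–Schwarz and Hoeffding inequalities give
$$\max|V|\le C\sqrt n\,\|V\|_\mu,\qquad E_\mu\exp(cV^2/\|V\|_\mu^2)\le C. \tag{3}$$

**Lemma 2.** *Let $f,V\in\mathcal A$ be nonzero, with $E_\mu V=0$.*

(a) $E_Q\exp(cV^2/\|V\|_\mu^2)\le C$.

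(b) *If $E_\mu[UV]=0$, then $\|V\|_Q\ge c\|V\|_\mu$.*

(c) $E_Q\exp(c|f|/\|f\|_Q)\le C$.

(d) $\max|f|\le Cn\|f\|_Q$.

The proof is in Appendix A. To pass from pairs to groups of classes we use
$$\max_{k\in A,\,l\notin A}W_{kl}Q_{kl}\le\frac{P_AP_{A^c}}{P_A+P_{A^c}}\le\sum_{k\in A,\,l\notin A}W_{kl}Q_{kl}. \tag{4}$$
The first inequality holds because $ab/(a+b)$ increases in each argument. The second follows by expanding the numerator. The middle term lies between $\frac12\min(P_A,P_{A^c})$ and $\min(P_A,P_{A^c})$.

Give $\mathcal H$ the Euclidean norm of the Fisher information of the sample,
$$\|h\|^2=N\,E\operatorname{Var}\{h_Y(X)\mid X\}=N\,E\sum_{k<l}p_kp_lh_{kl}^2.$$
Define $v_{kl}(x)\in\mathcal H$ by $\langle v_{kl}(x),h\rangle=h_{kl}(x)$. Then
$$N\,E\sum_{k<l}p_kp_l\,v_{kl}v_{kl}^T=I. \tag{5}$$

**Lemma 3.** *There is an orthogonal projection $\Pi$ on $\mathcal H$, of rank at most $2K$, such that*
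$$\operatorname{osc}(h)\le C\varepsilon\left(\|\Pi h\|+\|h\|/\sqrt n\right). \tag{6}$$
*Moreover, $\|v_{kl}(x)\|\le C\varepsilon$ for all $k,l,x$, and*
$$N\,E\sum_{k<l}p_kp_l\|v_{kl}\|^4\le C\varepsilon^2. \tag{7}$$

*Proof.* By (4), every partition $A,A^c$ separates some pair with $W_{kl}\ge c\rho$. Hence there is a spanning tree on the classes all of whose edges have $W_{kl}\ge c\rho$. We have
$$\operatorname{Var}(h_Y\mid X)\ge\min_t\{p_k(h_k-t)^2+p_l(h_l-t)^2\}=\frac{p_kp_l}{p_k+p_l}h_{kl}^2.$$
Thus $\|h_{kl}\|_{Q_{kl}}\le C\|h\|/\sqrt M$ on each edge. Lemma 2(d) and summation along the tree give $\operatorname{osc}(h)\le C\varepsilon\|h\|$.

Let $\mathcal H_0$ consist of those $h$ for which, on each edge, $h_{kl}$ is orthogonal to $1$ and $U_{kl}$ in $L^2(\mu_{kl})$. On $\mathcal H_0$, (3) and Lemma 2(b) give the better bound $\operatorname{osc}(h)\le C\varepsilon\|h\|/\sqrt n$. Let $\Pi$ be the projection onto $\mathcal H_0^\perp$. Then (6) follows.

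By duality, $\|v_{kl}\|\le C\varepsilon$ and $\|(I-\Pi)v_{kl}\|\le C\varepsilon/\sqrt n$. Therefore
$$\|v_{kl}\|^4\le C\varepsilon^2\left(\|\Pi v_{kl}\|^2+\|v_{kl}\|^2/n\right).$$
By (5), the left side of (7) is at most $C\varepsilon^2(2K+Kd/n)\le C\varepsilon^2$. □

We shall use Talagrand's inequality in the following form. Let $\xi_j$ be independent centred vectors in a finite-dimensional space with a seminorm $|\cdot|$, and let $|\xi_j|\le b$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big|\sum\xi_j\Big|\le C\Big\{\Big(t\,E\Big|\sum\xi_j\Big|^2\Big)^{1/2}+bt\Big\}. \tag{8}$$
This follows from Theorem 1.1 of Klein and Rio (2005), since the weak variance is at most $E|\sum\xi_j|^2$.

The score and the observed information at the true parameter are
$$S=\nabla L(0)=\mathbb S\sum_lp_l\,v_{Yl},\qquad H=-\nabla^2L(0)=\mathbb S\sum_{k<l}p_kp_l\,v_{kl}v_{kl}^T.$$
Given the attributes, $S$ is a sum of independent centred vectors of norm at most $C\varepsilon$, and its covariance is $H$. Since $|\log(p^h_k/p_k)|\le\operatorname{osc}(h)$, we also have the self-concordance bound (compare Bach (2010))
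$$e^{-2\operatorname{osc}(h)}H\preceq-\nabla^2L(h)\preceq e^{2\operatorname{osc}(h)}H. \tag{9}$$

**Lemma 4.** *Let $t\ge1$ and $\varepsilon^2t\le c$. There is an event $\Omega_1$, determined by the attributes and of probability at least $1-2e^{-t}$, on which $\|H-I\|\le C\varepsilon\sqrt t\le1/2$. On a subevent of probability at least $1-4e^{-t}$, $\hat h$ exists and*
$$\operatorname{osc}(\hat h)\le C\varepsilon\sqrt t,\qquad\|\hat h-H^{-1}S\|\le C\varepsilon t.$$

*Proof.* The summands of $H$ have Frobenius norm at most $C\varepsilon^2$. By (7) and the Cauchy–Schwarz inequality, $E\|H-I\|_F^2\le C\varepsilon^2$. The sum
$$\Gamma=\mathbb S\sum_{k<l}p_kp_l\|v_{kl}\|^4$$
has summands in $[0,C\varepsilon^4]$, mean at most $C\varepsilon^2$ and variance at most $C\varepsilon^6$. Two applications of (8) give $\Omega_1$, on which also $\Gamma\le C\varepsilon^2$.

Condition on attributes in $\Omega_1$. The vector $\tilde h=H^{-1}S$ is a sum of independent centred vectors of norm at most $C\varepsilon$, with covariance $H^{-1}\preceq2I$. Hence $E\langle v,\tilde h\rangle^4\le C\|v\|^4$ for every $v$. Introduce the seminorm
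$$|h|_4=\Big(\mathbb S\sum_{k<l}p_kp_lh_{kl}^4\Big)^{1/4}.$$
Then $E|\tilde h|_4^4\le C\Gamma\le C\varepsilon^2$, and (6) gives $E\operatorname{osc}(\tilde h)^2\le C\varepsilon^2$. Also
$$|h|_4^4\le\operatorname{osc}(h)^2\langle h,Hh\rangle\le C\varepsilon^2\|h\|^4.$$
So the summands of $\tilde h$ are bounded by $C\varepsilon^{3/2}$ in $|\cdot|_4$ and by $C\varepsilon^2$ in $\operatorname{osc}$. By (8), with conditional probability at least $1-2e^{-t}$,
$$|\tilde h|_4^2\le C\varepsilon t,\qquad\operatorname{osc}(\tilde h)\le C\varepsilon\sqrt t\le1. \tag{10}$$

We show that $\tilde h$ nearly solves the score equation. Let $E_x$ denote the average over classes with weights $p_k(x)$. Take $f\in\mathcal H$ and put $\bar f=f-E_xf$ and $u=\tilde h-E_x\tilde h$. As $|u|\le1$, we have $|e^u-1-u|\le u^2$ and $1\le E_xe^u\le1+E_xu^2$. Consequently
$$\left|E_x[\bar fu]-\frac{E_x[\bar fe^u]}{E_xe^u}\right|\le E_x[|\bar f|u^2]+|E_x[\bar fu]|\,E_xu^2\le2(E_x\bar f^2)^{1/2}(E_xu^4)^{1/2}.$$
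Because $S=H\tilde h$, the expression inside the absolute value on the left sums over the sample to $\langle\nabla L(\tilde h),f\rangle$. Jensen's inequality gives $E_xu^4\le2\sum_{k<l}p_kp_l\tilde h_{kl}^4$. Thus
$$|\langle\nabla L(\tilde h),f\rangle|\le C\langle f,Hf\rangle^{1/2}|\tilde h|_4^2\le C\varepsilon t\|f\|.$$

Consider the ball of radius $C'\varepsilon t$ about $\tilde h$. If $\varepsilon^2t$ is small enough in terms of $C'$, then $\operatorname{osc}(h)\le2$ on this ball, and (9) gives $-\nabla^2L\preceq\frac12e^{-4}I$ there. For a sufficiently large constant $C'$, Taylor's formula shows that $L<L(\tilde h)$ on the boundary of the ball. By concavity, $L$ has a unique maximizer and it lies in the ball. Finally, $\operatorname{osc}(\hat h)\le C\varepsilon\sqrt t+C\varepsilon^2t\le C\varepsilon\sqrt t$. □

The lower bound must also cover samples that are too small for any expansion. We prove it by showing that functions of small oscillation are too few to match the score. The approximation step is Maurey's empirical method (Pisier (1981)).

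**Lemma 5.** *Let $M\ge1$. With probability at least $c$, the function $L$ has no stationary point $h$ with $\operatorname{osc}(h)\le c\min(1,\varepsilon)$.*

*Proof.* Choose $A$ attaining $\rho$, with $K\notin A$. Put $q^h=\sum_{k\in A}p_k^h$, $q=q^0$ and $w=q(1-q)$. Then $\rho/2\le Ew\le\rho$. By (4), all pairs separated by $A$ have $W_{kl}\le\rho$, and one of them, say $(k',l')$, has $W_{k'l'}\ge c\rho$.

*Step 1: test functions.* We construct a vector $z(x)$ of at most $d$ additive functions such that
$$\|z\|^2\le Cn,\qquad E[w\|z\|^2]\ge c\rho n,\qquad E\big[we^{c\langle u,z\rangle^2}\big]\le C\rho\quad\text{for }\|u\|=1. \tag{11}$$
If $n\le2K^2$, take the scalar $z=1$. Otherwise consider the $V\in\mathcal A$ which are centred under $\mu_{kl}$ for all $k\in A$, $l\notin A$, and are orthogonal to $U_{k'l'}$ in $L^2(\mu_{k'l'})$. They form a space of dimension at least $n/2$. Let $z$ list an orthonormal basis of it in $L^2(\mu_{k'l'})$.

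On this space the norms of the various $L^2(\mu_{kl})$ are comparable, since the square of each is comparable to $\sum_i(\max V_i-\min V_i)^2$. The first bound of (11) follows from (3). The second follows from (4) and Lemma 2(b), and the third from (4) and Lemma 2(a).

*Step 2: an event of positive probability.* Let $T=\mathbb S[(1_{Y\in A}-q)z]$. By (11), $cMn\le E\|T\|^2\le CMn$ and
$$E\|T\|^4\le3(E\|T\|^2)^2+N\,E[w\|z\|^4]\le CM^2n^2.$$
The Paley–Zygmund inequality gives $\|T\|^2\ge cMn$ with probability at least $c$.

For a unit vector $u$, convexity and (11) give $E\exp(cw\langle u,z\rangle^2)\le1+C\rho$. Hence
$$P\{\mathbb S[w\langle u,z\rangle^2]>y\}\le e^{CM-cy}.$$
Apply this on a $1/4$-net of the unit sphere with at most $9^d$ points, and apply Markov's inequality to $\|T\|^2$ and $\mathbb Sw$. With sufficiently large constants we obtain an event $\Omega$, of probability at least a constant $c_0>0$, on which
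$$cMn\le\|T\|^2\le CMn,\qquad\mathbb Sw\le CM,\qquad\|\mathbb S[wzz^T]\|\le C(M+n). \tag{12}$$

*Step 3: approximation.* Let $b=\min(n,\sqrt M)$ and $\eta=\gamma b/\sqrt M=\gamma\min(1,\varepsilon)$. The small constant $\gamma$ will be chosen last. Suppose that $\Omega$ occurs and that $h$ is stationary with $\operatorname{osc}(h)\le\eta$. Differentiation in the directions $1_{k\in A}\langle u,z(x)\rangle$ gives
$$T=F(h),\qquad\text{where }F(h)=\mathbb S[(q^h-q)z].$$

For an additive function, $\sum_i(\max f_i-\min f_i)=\max f-\min f$. So each $h_k$ is a linear combination of $1$ and the indicators $1_{x_i=a}$, with absolute coefficients summing to at most $C\eta$. Therefore $h$ lies in the convex hull of a fixed set of at most $Cn$ elements of $\mathcal H$, each bounded by $C\eta$.

Put $J=\lfloor\gamma b^2/n\rfloor\le n$. Let $\mathcal N$ be the set of averages of $J$ of these elements, with repetitions allowed, and let $\mathcal N=\{0\}$ if $J=0$. For $J\ge1$,
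$$\log|\mathcal N|\le J\log(Cn/J)\le C\sqrt{Jn}\le C\sqrt\gamma\,b. \tag{13}$$
Draw $J$ elements independently according to the convex weights of $h$. Computing the variance of their average, we find $h'\in\mathcal N$ with
$$\mathbb S\Big[w\sum_k(h_k-h'_k)^2\Big]\le\frac{C\eta^2M}{J+1}.$$
For $J=0$ this bound holds with $h'=0$.

The derivative of $q^h$ in a direction $f$ is the covariance of $1_A$ and $f$ under $p^h$. Its absolute value is at most $2q^h(1-q^h)\max_k|f_k|$. For small $\gamma$, it follows that $|q^h-q^{h'}|\le Cw\max_k|h_k-h_k'|$. By (12) and the Cauchy–Schwarz inequality,
$$\|T-F(h')\|^2\le\frac{C(M+n)\gamma^2b^2}{J+1}\le C\gamma Mn.$$
For small $\gamma$ this is at most $\|T\|^2/4$, and so
$$\|F(h')\|^2\le CMn,\qquad\langle T,F(h')\rangle\ge cMn. \tag{14}$$

*Step 4: union bound.* If $J=0$, then (14) is impossible. If $J\ge1$, then $b\ge b^2/n\ge1/\gamma$. Condition on attributes satisfying the last two bounds of (12). The vectors $F(h')$ are then fixed. If $\|F(h')\|^2\le CMn$, the variable $\langle T,F(h')\rangle$ is a sum of independent centred terms bounded by $Cn\sqrt M$, with variance at most $C(M+n)Mn$. By Bernstein's inequality, (14) has probability at most
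$$\exp\Big\{-\frac{c}{n^{-1}+M^{-1}+M^{-1/2}}\Big\}\le e^{-cb}.$$
By (13), the probability that (14) holds for some $h'\in\mathcal N$ is at most $e^{-(c-C\sqrt\gamma)b}$. This is at most $c_0/2$ for small $\gamma$. Hence no such stationary point exists with probability at least $c_0/2$. □

We can now state the main result of this section.

**Theorem 1.** *The following hold for every naive Bayes network satisfying (1).*

(i) *If $t\ge1$ and $N\rho\ge Cn^2t$, then*
$$P\Big\{\Delta_N\le Cn\sqrt{\frac t{N\rho}}\Big\}\ge1-4e^{-t}.$$

(ii) *If $N\rho\ge1$, or if $K=2$, then*
$$P\Big\{\Delta_N\ge c\min\Big(1,\frac n{\sqrt{N\rho}}\Big)\Big\}\ge c.$$

*Proof.* By (2) and Lemmas 4 and 5, only the case $K=2$, $N\rho<1$ remains. In this case the Bayes rule makes no error on the sample with probability $(1-\rho)^N\ge1/4$. On that event $L$ is nondecreasing in the direction $\lambda(\theta^*)$, so $\hat h$ does not exist if $\lambda(\theta^*)\ne0$. If $\lambda(\theta^*)=0$, then $\rho=1/2$ and $N=1$, and again $\hat h$ does not exist. □

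**Corollary 1.** *Consider any sequence of networks satisfying (1), with $N\rho\ge1$ if $K>2$. Then $\Delta_N\to0$ in probability if and only if $N\rho/n^2\to\infty$. If $N\rho/(n^2\log N)\to\infty$, then $\Delta_N\to0$ almost surely. In particular, the fitted classifier is strongly consistent at every fixed $\theta^*\in\Theta^o$.*

*Proof.* The equivalence follows from Theorem 1. For almost sure convergence, take $t=2\log N$ and use the Borel–Cantelli lemma. A fixed interior parameter has $\rho>0$ and satisfies (1) for some $\delta$. □

**Remark 2.** Take two classes with fixed probabilities, and let all attributes have the same table, with Chernoff information $I_0>0$ between its two rows. By Bahadur and Ranga Rao (1960), $\rho$ is of order $n^{-1/2}e^{-nI_0}$. Thus $\Delta_N\to0$ in probability exactly when
$$\frac N{n^{5/2}e^{nI_0}}\to\infty.$$
For the sample ratios, summing the errors over the attributes shows that $N/n^2\to\infty$ suffices.

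## 3. Asymptotic normality of the MCCLE

In this section we first prove asymptotic normality under the condition of Corollary 1, and then study its necessity.

For a linear functional $F$ on $\mathcal H$, the dual norm $\|F\|$ is the standard error of $F(\hat h)$ given by the inverse Fisher information. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *For every naive Bayes network satisfying (1), with $\varepsilon=n/\sqrt{N\rho}$,*
$$\sup_{F\ne0}\ \sup_y\Big|P\{\hat h\text{ exists and }F(\hat h)\le y\|F\|\}-\Phi(y)\Big|\le C\varepsilon\log(2+1/\varepsilon).$$
*The same bound holds if $\|F\|$ is replaced by the standard error computed from the observed information $-\nabla^2L(\hat h)$.*

*Proof.* We may assume that $\|F\|=1$ and that $\varepsilon$ is small. Apply Lemma 4 with $t=\log(1/\varepsilon)$. Given attributes in $\Omega_1$, the variable $F(H^{-1}S)$ is a sum of independent centred terms bounded by $C\varepsilon$, with variance $1+O(\varepsilon\sqrt t)$. By the Berry–Esseen theorem, its conditional distribution function is within $C\varepsilon\sqrt t$ of $\Phi$. Outside an event of probability $4\varepsilon$, it differs from $F(\hat h)$ by at most $C\varepsilon t$. This proves the first assertion.

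Outside the same event, (9) shows that the observed standard error is $1+O(\varepsilon\sqrt t)$. The second assertion follows because $\sup_y|\Phi((1+u)y)-\Phi(y)|\le C|u|$ for $|u|\le1/2$. □

The next corollary answers the final question of [21], also for growing networks.

**Corollary 2.** *If $N\rho/n^2\to\infty$, the standardized fitted log-odds $\hat h_{kl}(x)/\|v_{kl}(x)\|$ are asymptotically standard normal, uniformly in $x$ and $k\ne l$. For $K=2$ the same is true of*
$$\frac{p_{\hat\theta_N}(1\mid x)-p_1(x)}{p_1(x)p_2(x)\|v_{12}(x)\|}.$$
*For a fixed network with any number of classes, all fitted classification probabilities are jointly asymptotically normal.*

*Proof.* The first statement is a case of Theorem 2. For $K=2$, the displayed numerator equals $p_1p_2\hat h_{12}(x)\{1+O(\operatorname{osc}(\hat h))\}$ when $\operatorname{osc}(\hat h)\le1$, and $\operatorname{osc}(\hat h)\to0$ in probability. The last statement follows from the Cramér–Wold device and the delta method. □

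In the rest of this section we assume
$$K=2,\qquad\rho\le\tfrac12-\delta, \tag{15}$$
so that the Bayes rule is better than tossing a coin. We identify $\mathcal H$ with $\mathcal A$ and use $\Lambda,W,Q$ for the pair $(1,2)$. From now on, inner products and operators refer to $L^2(Q)$. Put
$$m=NW\in[M/2,M],\qquad r=\sqrt{d/m},\qquad\ell=\|\Lambda\|_Q.$$
For every function $f$ of $X$ we have $N\,E[\sigma'(\Lambda)f]=m\,E_Qf$. In particular, the Fisher norm is $\sqrt m\,\|\cdot\|_Q$.

We claim that $\ell\ge c$. If $\ell$ is small, Lemma 2(c) gives
$$1/W=E_Q[2+2\cosh\Lambda]\le4+C\ell^2.$$
On the other hand, Jensen's inequality gives $W\le\rho(1-\rho)\le\frac14-\delta^2$. The claim follows.

Let $\kappa$ be either of the functions $\kappa_0(t)=1$ and $\kappa_1(t)=t\tanh(t/2)/\ell$. Define
$$\xi_\kappa(t,y)=\int_0^y(y-u)\kappa(t+u)\sigma'(t+u)\,du,\qquad D_\kappa(h)=\mathbb S\,\xi_\kappa(\Lambda,h).$$
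Each $D_\kappa$ is nonnegative and convex on $\mathcal A$. As in Pollard (1991), convexity will turn pointwise estimates into uniform ones.

**Lemma 6.** *If $r\to0$, then for every fixed $R$,*
$$\sup_{\|h\|_Q\le Rr}\Big|D_\kappa(h)-\frac m2E_Q[\kappa(\Lambda)h^2]\Big|=o_P(d).$$

*Proof.* Constants in this proof may depend on $R$. The function $\kappa$ is $C$-Lipschitz, $\kappa(t)\le1+|t|/\ell$ and $\int\kappa\sigma'\le C$. Also $|(\log\sigma')'|\le1$. These facts give $\xi_\kappa(t,y)\le C|y|$ and
$$\begin{aligned}
\xi_\kappa(t,y)&\le C\sigma'(t)(1+|t|/\ell)\,y^2e^{2|y|},\\
|\xi_\kappa(t,y)-\tfrac12\kappa(t)\sigma'(t)y^2|&\le C\sigma'(t)(1+|t|/\ell)\,|y|^3e^{2|y|}.
\end{aligned}$$
Fix $h$ with $\|h\|_Q\le4Rr$. By Lemma 2(c) and Hölder's inequality, $E_Q[\kappa(\Lambda)h^2]\le C\|h\|_Q^2$ and
$$ED_\kappa(h)=\frac m2E_Q[\kappa(\Lambda)h^2]+O(dr).$$
For $s=\pm r^{-1/2}$ and small $r$, the same tools give
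$$\begin{aligned}
\log Ee^{s(D_\kappa(h)-ED_\kappa(h))}&\le s^2N\,E[\xi_\kappa^2e^{|s|\xi_\kappa}]\\
&\le Cs^2m\,E_Q\big[(1+|\Lambda|/\ell)^2h^4e^{(4+C|s|)|h|}\big]\le Cs^2mr^4=Cdr.
\end{aligned}$$
For fixed $\gamma>0$, a deviation from the mean larger than $\gamma d$ therefore has probability at most $2\exp(-\gamma dr^{-1/2}+Cdr)$. So the asserted approximation holds uniformly on any deterministic set of $e^{O(d)}$ points in the ball of radius $4Rr$.

First take a $2Rr$-net of the sphere of radius $4Rr$, with at most $5^d$ points. Its convex hull contains the ball of radius $2Rr$. With probability tending to one, convexity gives $0\le D_\kappa\le Cd$ on that ball. Then $D_\kappa$ is $Cd/r$-Lipschitz on the ball of radius $Rr$, and so is the quadratic form. A $\gamma r$-net of the last ball now bounds the supremum by $C\gamma d+o_P(d)$. Since $\gamma$ is arbitrary, the lemma follows. □

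Let $\phi(x)\in\mathcal A$ represent evaluation at $x$, so that $\langle\phi(x),f\rangle_Q=f(x)$. Put $e=\Lambda/\ell$.

**Theorem 3.** *Assume (1) and (15), and let $n\to\infty$ and $N\rho/n\to\infty$. Then $\hat h$ exists with probability tending to one, $\|\hat h\|_Q^2=(1+o_P(1))\,d/m$, and*
$$\sqrt m\,\langle e,\hat h\rangle_Q=Z_N+(\beta_N+o_P(1))\frac d{\sqrt m}.$$
*Here $Z_N$ is asymptotically standard normal, and the deterministic numbers*
$$\beta_N=\frac{E_Q[\Lambda\tanh(\Lambda/2)\,\|\phi(X)\|_Q^2]}{2d\ell}$$
*satisfy $c\le\beta_N\le C$.*

*Proof.* Let $S=\mathbb S[(1_{Y=1}-\sigma(\Lambda))\phi]$ now denote the score in $L^2(Q)$. Its covariance is $mI$, so $\|S/m\|_Q=O_P(r)$. By Lemma 6, uniformly on $\|h\|_Q\le Rr$,
$$L(h)-L(0)=\langle S,h\rangle_Q-D_{\kappa_0}(h)=\frac m2\big(\|S/m\|_Q^2-\|h-S/m\|_Q^2\big)+o_P(d).$$
For each fixed $\gamma>0$, with probability tending to one, $L$ is thus smaller on the sphere of radius $\gamma r$ about $S/m$ than at its centre. By concavity, the set of maximizers is nonempty and lies inside this sphere. That set is an affine subspace, because $L$ is strictly concave in the values $h(X^{(j)})$. Hence it is a single point, and
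$$\|\hat h-S/m\|_Q=o_P(r). \tag{16}$$

Lemma 2(c), applied to an orthonormal basis, gives $E_Q\|\phi\|_Q^4\le Cd^2$. For a deterministic symmetric operator $A$ with $\|A\|\le C$, it follows that
$$\operatorname{Var}\langle S,AS\rangle_Q\le C(m^2d+md^2).$$
Together with (16), and since $d,m\to\infty$, this yields
$$m\langle\hat h,A\hat h\rangle_Q=\operatorname{tr}A+o_P(d).$$
The choice $A=I$ proves the assertion about $\|\hat h\|_Q$. Taking also $A=E_Q[\kappa_1(\Lambda)\phi\phi^T]$ and using Lemma 6 and (16), we get
$$\langle S,\hat h\rangle_Q-2D_{\kappa_0}(\hat h)=o_P(d),\qquad D_{\kappa_1}(\hat h)=\beta_Nd+o_P(d). \tag{17}$$

We now use the score equation in the direction of the fitted log-odds $\Lambda+\hat h$. With $\chi(t)=t\sigma(t)$, it reads
$$\mathbb S\big[1_{Y=1}(\Lambda+\hat h)-\chi(\Lambda+\hat h)\big]=0.$$
We have $\chi'=\sigma+t\sigma'$ and $\chi''=(2-\ell\kappa_1)\sigma'$. Taylor's formula with integral remainder turns the equation into the exact identity
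$$\mathbb S[\sigma'(\Lambda)\Lambda\hat h]=\langle S,\Lambda\rangle_Q+\langle S,\hat h\rangle_Q-2D_{\kappa_0}(\hat h)+\ell D_{\kappa_1}(\hat h).$$
Put $T=\mathbb S[\sigma'(\Lambda)e(X)\phi(X)]-me$. Dividing by $\ell\ge c$ and using (17), we obtain
$$m\langle e,\hat h\rangle_Q+\langle T,\hat h\rangle_Q=\langle S,e\rangle_Q+\beta_Nd+o_P(d). \tag{18}$$

The vector $T$ is centred and depends only on the attributes. It satisfies $E\|T\|_Q^2\le m\,E_Q[e^2\|\phi\|_Q^2]\le Cmd$. The covariance $\Sigma$ of $S$ given the attributes satisfies $E\|\Sigma-mI\|_F^2\le Cmd^2$, so $\|\Sigma\|=o_P(md)$. Conditionally on the attributes, Chebyshev's inequality now gives $\langle T,S\rangle_Q=o_P(md)$. By (16), $\langle T,\hat h\rangle_Q=o_P(d)$.

Thus (18) is the stated expansion, with $Z_N=\langle S,e\rangle_Q/\sqrt m$. This sum has variance one and Lyapunov ratio at most $E_Q|e|^3/\sqrt m\to0$, so it is asymptotically standard normal.

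It remains to bound $\beta_N$. The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, fix $x$ and let
$$V(x')=\sum_i\{1_{x_i'=x_i}-\mu(X_i=x_i)\}.$$
Then $V(x)\ge\delta n$, while $\|V\|_Q^2\le Cn$ by Lemma 2(a). Hence $\|\phi(x)\|_Q^2\ge cn$ for every $x$. By Lemma 2(c) and the Paley–Zygmund inequality, $Q\{|\Lambda|\ge\ell/2\}\ge c$. On this event $\kappa_1(\Lambda)\ge\frac12\tanh(\ell/4)\ge c$. Therefore $\beta_N\ge c$. □

Since $\beta_N>0$, the MCCLE is overconfident. This effect is known in fixed dimension (Cordeiro and McCullagh (1991)) and for Gaussian covariates of proportional dimension (Sur and Candès (2019)). Here it determines the threshold for asymptotic normality.

**Corollary 3.** *For any sequence of networks satisfying (1) and (15), the following are equivalent.*

(i) $N\rho/n^2\to\infty$.

(ii) *$\Delta_N\to0$ in probability.*

(iii) *$\hat h$ exists with probability tending to one, $\|\hat h\|_Q\to0$ in probability, and $F_N(\hat h)/\|F_N\|$ is asymptotically standard normal for every sequence of nonzero linear functionals. Here $\|F_N\|$ is the Fisher standard error, as in Theorem 2.*

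*Proof.* Corollary 1 and Theorem 2 show that (i) and (ii) are equivalent and imply (iii).

Assume (iii). Convergence along every sequence of functionals is uniform convergence. So, for large $N$, each coordinate of $\hat h$ in a Fisher-orthonormal basis exceeds $1/2$ in absolute value with probability at least $1/2$. With probability at least $1/3$, at least $d/4$ coordinates do so, and then $m\|\hat h\|_Q^2\ge d/16$. Hence $d/m\to0$.

If (i) fails, then $m/d^2$ is bounded along a subsequence, and $n\to\infty$ along it. The functional $\sqrt m\langle e,\cdot\rangle_Q$ has Fisher standard error one. By Theorem 3, its value at $\hat h$ exceeds $Z_N$ by a fixed positive amount with probability tending to one. This contradicts (iii). □

## 4. Conclusion

The CCL never identifies the parameters of a naive Bayes network, but the classifier it produces is strongly consistent and asymptotically normal. The effective sample size is $N\rho$, whether $\rho$ is small because the classes are well separated or because one class is rare. Estimating all classification probabilities to a small relative error $\eta$, with high fixed confidence, takes a sample of order $n^2/(\rho\eta^2)$ for every network satisfying (1).

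Some questions remain. Our constants depend on $K$ and $\delta$, and the sufficient condition for almost sure convergence contains an additional factor $\log N$. For more than two classes, the lower bound assumes $N\rho\ge1$, and we have proved that $N\rho/n^2\to\infty$ is necessary only for uniform consistency. We do not claim that it is then always necessary for asymptotic normality.

## Appendix A

Here we prove Lemma 2. Under $\mu$, the variable $U=\sum_iU_i$ is a sum of independent centred terms bounded by $2\log(1/\delta)$. Put $B=\|U\|_\mu$.

We first need a local estimate. It plays the role of the two-dimensional margin condition of Chardon et al. (2024), but for the tilted distribution $\mu$. The proof uses kernels whose Fourier transforms have compact support, as in local limit theorems (Stone (1965)). No non-lattice condition is needed.

**Lemma 7.** *There are constants $R$ and $B_0$, depending only on $\delta$, with the following property. Let $B\ge B_0$ and $|u|\le B$, and let $V\in\mathcal A$ be orthogonal to $1$ and $U$ in $L^2(\mu)$. Then for all real $\alpha$ and $a$,*
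$$E_\mu\big[(\alpha+a(U-u)+V)^2\,1_{|U-u|\le R}\big]\ge\frac cB\big(\alpha^2+a^2+\|V\|_\mu^2\big).$$

*Proof.* We may assume $\alpha^2+a^2+\|V\|_\mu^2=1$. Write $V=\sum_iV_i$ with centred terms. Let $\psi_i(t)=E_\mu e^{\mathrm itU_i}$ and $\psi=\prod_i\psi_i$. Choose a constant $t_0>0$ such that
$$\tfrac12\le|\psi_i(t)|\le\exp(-t^2\|U_i\|_\mu^2/4)\quad\text{for }|t|\le t_0.$$
For such $t$, Taylor's formula gives
$$\begin{aligned}
b_i&:=E_\mu[V_ie^{\mathrm itU_i}]/\psi_i(t)=\mathrm it\,E_\mu[U_iV_i]+O(t^2\|U_i\|_\mu\|V_i\|_\mu),\\
b_i'&:=E_\mu[V_i^2e^{\mathrm itU_i}]/\psi_i(t)=\|V_i\|_\mu^2(1+O(|t|)).
\end{aligned}$$
Since $E_\mu[UV]=0$, we have $\sum b_i=O(t^2B)$. Also $\sum|b_i|^2=O(t^2)$. By independence,
$$\begin{aligned}
E_\mu[Ve^{\mathrm itU}]&=\psi(t)\sum b_i=\psi(t)\,O(t^2B),\\
E_\mu[V^2e^{\mathrm itU}]&=\psi(t)\Big\{\Big(\sum b_i\Big)^2+\sum(b_i'-b_i^2)\Big\}=\psi(t)\{\|V\|_\mu^2+O(|t|+t^4B^2)\}.
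\end{aligned}$$

Let $F$ be a fixed continuous integrable function whose Fourier transform vanishes outside $[-t_0,t_0]$. Apply Fourier inversion and substitute $t=y/B$. The integrands are dominated by a constant times $(1+y^4)e^{-y^2/4}$, and $\psi(y/B)\to e^{-y^2/2}$ as $B\to\infty$. Hence
$$B\,E_\mu[V^jF(U-u)]=\Phi'(u/B)\,E_\mu[V^j]\int F+o(1),\qquad j=0,1,2. \tag{19}$$
The error is uniform in the network, in $V$ and in $u$.

Now take
$$G(y)=\Big(1-\frac{y^2}{R^2}\Big)\Big(\frac{\sin(t_0y/6)}{t_0y/6}\Big)^6,$$
with $R$ so large that $\int G>0$ and $\int y^2G>0$. This function is even, and $G(y)\le1_{|y|\le R}$. The functions $G$, $yG$ and $y^2G$ are integrable, and their Fourier transforms vanish outside $[-t_0,t_0]$. Expanding the square and applying (19), we get
$$B\,E_\mu[(\alpha+a(U-u)+V)^2G(U-u)]=\Phi'(u/B)\Big\{(\alpha^2+\|V\|_\mu^2)\int G+a^2\int y^2G\Big\}+o(1).$$
For $|u|\le B$ and large $B$, this is at least $c$. □

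*Proof of Lemma 2.* We begin with (d). Changing one attribute changes $P_k$ and $P_l$, and therefore $Q$, by a factor of at most $1/\delta$. So under $Q$ each value of $X_i$ has conditional probability at least $\delta^2$ given the other attributes. Since $\operatorname{Var}_Qf$ is at least the mean conditional variance, $\max f_i-\min f_i\le C\|f\|_Q$ for each $i$. Summing over $i$ and adding $|E_Qf|$ proves (d).

For the other parts, put $\bar\Lambda=E_\mu\Lambda$. Since $Q\propto P_l\,\sigma(\Lambda)$ and $\mu\propto P_le^{s\Lambda}$,
$$\frac{dQ}{d\mu}=\frac{g(U)}Z,\qquad g(u)=e^{-su}\frac{\sigma(\bar\Lambda+u)}{\sigma(\bar\Lambda)},\qquad Z=E_\mu g(U).$$
The function $g$ is log-concave and $|(\log g)'|\le1$. We have $g(0)=1$, and $g'(0)=0$ by the choice of $s$. Thus $e^{-|u|}\le g(u)\le1$.

Enlarge $B_0$ so that $B_0\ge1$ and $\|U_i\|_\mu^2\le B_0^2/3$ for all $i$.

*The case $B\le B_0$.* Jensen's inequality gives $Z\ge e^{-B_0}$, so $Q\le C\mu$. By (3) and the Cauchy–Schwarz inequality,
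$$E_Qf^2\ge E_\mu[f^2e^{-|U|}]\ge\frac{(E_\mu f^2)^2}{E_\mu[f^2e^{|U|}]}\ge c\,E_\mu f^2.$$
Together with (3), these bounds prove (a), (b) and (c).

*The case $B>B_0$.* Let $\tau=\int_{-B}^Bg(u)\,du$, so that $\tau\ge1$. Write $f=\alpha+aU+V_f$, with $V_f$ orthogonal to $1$ and $U$ in $L^2(\mu)$. We have
$$g(U)\ge\frac{e^{-R}}{2R}\int_{-B}^Bg(u)1_{|U-u|\le R}\,du.$$
Lemma 7 therefore gives
$$Z\,E_Qf^2\ge\frac cB\int_{-B}^Bg(u)\{(\alpha+au)^2+\|V_f\|_\mu^2\}\,du. \tag{20}$$
Taking $f=1$, we find $Z\ge c\tau/B$. We next prove (a), together with
$$Z\le C\tau/B,\qquad E_Qe^{|U|/(4\tau)}\le C. \tag{21}$$

If $\tau\ge B/2$, then $c\le Z\le1$ and $Q\le C\mu$. In this case (a) and (21) follow from (3).

Suppose that $\tau<B/2$. Since $g$ is monotone on each half-line, $g(\pm2\tau)\le1/2$. Log-concavity then gives
$$g(u)\le2^{1-|u|/(2\tau)}\quad\text{for all }u.$$
Let $U'$ be any partial sum of the $U_i$ with variance at least $B^2/3$. By the Berry–Esseen theorem, $U'$ falls in any given unit interval with $\mu$-probability at most $C/B$. So, for every positive function $F$ whose logarithm is 2-Lipschitz,
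$$\sup_uE_\mu F(u+U')\le\frac CB\int F. \tag{22}$$
Take $U'=U$, first with $F=g$ and then with $F(u)=g(u)e^{|u|/(4\tau)}$. Both integrals are at most $C\tau$, which proves (21).

Now split the attributes into two groups, each carrying at least one third of the variance of $U$. Integrate out either group using (22) with $F=g$. The marginal of $Q$ on the other group then has density at most $C\tau/(BZ)\le C$ with respect to the marginal of $\mu$. Apply (3) to the two corresponding centred parts of $V$, and combine the bounds by the Cauchy–Schwarz inequality. This proves (a).

Finally, for either range of $\tau$, the probability density $g/\tau$ on $[-B,B]$ is bounded by $1/\tau$. Its variance is therefore at least $\tau^2/12$. From (20) and (21),
$$\|f\|_Q^2\ge c\,(a^2\tau^2+\|V_f\|_\mu^2).$$
This proves (b). Combined with (a) and (21), it also gives
$$E_Q\exp(c|aU+V_f|/\|f\|_Q)\le C.$$
In particular, $|\alpha|\le\|f\|_Q+\|aU+V_f\|_Q\le C\|f\|_Q$, and (c) follows. □
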